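\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Greediness and Equilibrium in Large Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a greedy profile of a congestion game the players arrive one at a time, and each commits to a best response to her predecessors. Kuniavsky and Smorodinsky showed that, among symmetric subset-free game forms, only trees make greedy profiles and Nash equilibria coincide for all monotone costs. We show that in large games the two concepts nearly coincide on \emph{every} game form. Fix a form and nondecreasing polynomial costs, possibly of different degrees. Suppose that the game is symmetric, or that the types of players arrive periodically. Let $\Delta$ be one plus the largest increase that one more player would cause in the cost of a resource. Then, uniformly in the number of players, all but boundedly many greedy players have regret $O(\Delta)$, and each resource costs the same as in every pure Nash equilibrium up to $O(\Delta)$. Neither the exceptions nor the error term can be avoided. For strictly increasing affine costs, moving boundedly many players turns any greedy profile into an exact equilibrium. The proof rests on a nonlinear, multi-scale version of the perceptron cycling theorem. We also give a characterization on the side of the costs. A strictly increasing cost function, with doubling ratio eventually bounded away from $1$ and $\infty$, makes greedy play asymptotically stable on every symmetric form if and only if it is regularly varying.
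\end{abstract}

\section{Introduction}

The users of a road system or a data network rarely choose simultaneously. They join over time, take what looks best when they arrive, and tend to keep it. This paper asks how far from equilibrium such a population can be once it is large.

A \emph{game form} consists of a finite set $R$ of resources, a finite set $I$ of types, and for each type $i$ a nonempty family $\Sigma_i$ of nonempty subsets of $R$, called strategies. It is \emph{symmetric} if there is one type. We identify a strategy with its indicator vector in $\RR^R$. Each resource $r$ has a continuous nondecreasing \emph{cost function} $c_r:[0,\infty)\to[0,\infty)$.

An \emph{arrival order} assigns a type to each of the players $1,2,3,\dots$. Let $n_i(n)$ be the number of players of type $i$ among the first $n$. For $0\le\kappa<1$, the order is \emph{$\kappa$-balanced} if there are shares $\rho_i>0$ with
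\[
n_i(n)=\rho_in+O(n^\kappa)\qquad\text{for all } i\in I.
\]
A symmetric game is $0$-balanced, and so is a periodic order in which all types occur. If the types are drawn independently with probabilities $\rho_i$, the order is almost surely $\kappa$-balanced for every $\kappa\in(1/2,1)$.

Let $G_n$ be the congestion game among the first $n$ players. A profile $s=(s^1,\dots,s^n)$ has the congestion vector $x(s)=\sum_ks^k$, and player $k$ pays $\sum_{r\in s^k}c_r(x_r(s))$. Her \emph{regret} is the largest amount she can save by changing her strategy alone. Her \emph{relative regret} is her regret divided by her cost, with $0/0=0$. The set $NE(G_n)$ of pure Nash equilibria consists of the profiles in which nobody has positive regret.

A sequence $s^1,s^2,\dots$ is \emph{greedy} if, for all $n\ge0$, the strategy $s^{n+1}$ minimizes
\[
\sum_{r\in\sigma}c_r(x_r(n)+1),\qquad\text{where } x(n)=s^1+\dots+s^n,
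\]
over the strategies $\sigma$ of player $n+1$. Ties may be broken in any way. The set $Z(G_n)$ of \emph{greedy profiles} consists of the initial segments of length $n$ of greedy sequences. We say that greedy play is \emph{asymptotically stable} if there is a number $K$ such that the largest relative regret of a player $k>K$ in a profile of $Z(G_n)$ tends to $0$ as $n\to\infty$.

Our unit of error is the influence of a single player. For a profile $s$ with congestion vector $x$, put
\[
\Delta(s)=1+\max_{r\in R}\bigl(c_r(x_r+1)-c_r(x_r)\bigr).
\]

\subsection{Known Results}

Rosenthal \cite{Ros} proved that a profile minimizing the potential $\sum_r\sum_{k=1}^{x_r}c_r(k)$ is a Nash equilibrium. Fotakis, Kontogiannis and Spirakis \cite{FKS} proved that in symmetric games on series-parallel networks every greedy profile is an equilibrium. Kuniavsky and Smorodinsky \cite{KS}, using a theorem of Fotakis \cite{Fot}, determined when the two sets are equal. For a symmetric form in which no strategy contains another, equality holds for all strictly monotone costs exactly when the form is tree representable in the sense of Holzman and Law-Yone \cite{HL}. Their motivation was that equilibrium is a more credible prediction when it also arises from behavior that demands almost no rationality. Groenland and Sch\"afer \cite{GS} extended the comparison to players with limited lookahead.

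These theorems cover a narrow class of forms, and the results outside it are mostly negative. With three resources and three players the two sets can already be disjoint \cite{KS}. For affine costs, the social cost of a greedy profile is $2+\sqrt5$ times the optimum in the worst case \cite{CMS,BFFM}. In transportation science the greedy process is called incremental assignment, and it is known that it need not produce an equilibrium at a given demand \cite{FFA,She}.

Games with fixed costs and growing demand have been studied for another purpose, namely to bound the price of anarchy. See Colini-Baldeschi et al.\ \cite{CCMS} for nonatomic games and Wu et al.\ \cite{WMRX} for atomic ones. That literature brought regular variation, and oscillating costs as counterexamples, into the subject. It assumes that the players are in equilibrium.

Technically, the closest earlier result is the perceptron cycling theorem \cite{MP,BL}. It says that a sequence $z(n+1)=z(n)+v(n)$ is bounded if the steps come from a finite set and satisfy $\ip{z(n)}{v(n)}\le0$. Gelfand et al.\ \cite{GMCW} applied it to herding, and Adler et al.\ \cite{Adl} constructed invariant convex sets for a related greedy process. Harks \cite{H1,H2} recently proved robust and weighted versions and applied them to the Frank--Wolfe method on polytopes, treating nonlinear maps through the linear theorem and a bound on the Taylor remainder. The idea of viewing the error of a greedy process as a perceptron sequence comes from this line of work. For affine costs the linear theorem would also be enough for us.

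\subsection{Our Contribution}

We remove the restriction on the game form, at the price of an error of the size of one player's influence. Our main result, Theorem~\ref{main}, holds for all \emph{tame} costs. This class contains the polynomials, the sums of real powers and the piecewise algebraic functions. For tame costs and a $0$-balanced order there is a constant $K$, independent of $n$ and of tie-breaking, such that in every greedy profile $s$:
\begin{itemize}
\item every player after the first $K$ has regret at most $K\Delta(s)$;
\item the cost of every resource is within $K\Delta(s)$ of its cost in any Nash equilibrium.
\end{itemize}
So the mistakes of greedy players do not accumulate, although none of them is ever corrected. If the costs are polynomials of a common positive degree, the relative regret after the first $K$ players is $O(1/n)$. If they are affine and strictly increasing, a greedy profile differs from an exact equilibrium in boundedly many players. The theorem also covers $\kappa$-balanced orders, with one additional error term. The constant $K$ depends on the form, the costs and the order, and our proof does not give an explicit value for it.

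The difficulty is that different resources live on different scales. On two parallel resources with costs $k$ and $k^2$, the congestions are of order $n$ and $\sqrt n$, and one more player changes the costs by about $1$ and $2\sqrt n$. On a general form such resources share strategies, and their scales move apart as $n$ grows. Moreover, on a lightly used resource the greedy congestion can be of a larger order than the equilibrium congestion, so its cost cannot be linearized. A cycling theorem for one fixed inner product does not cover this situation. Lemma~\ref{cycling} is a cycling theorem that allows nonlinear scores and a separate growing scale in each coordinate.

Our second result, Theorem~\ref{char}, reverses the quantifiers of \cite{KS}. That paper finds the forms that work for all costs, and we find the costs that work for all forms. Let $c$ be strictly increasing, with $c(2t)/c(t)$ eventually bounded away from $1$ and $\infty$. Then greedy play is asymptotically stable in all symmetric games whose costs are positive multiples of $c$ if and only if $c$ is regularly varying.

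Section 2 gives examples showing that the main bound is tight and that its hypotheses cannot simply be dropped. Section 3 introduces tame games and describes how their equilibria grow. Section 4 states and proves the two theorems.

\section{Examples}

The first three examples use the smallest form from \cite{KS} on which greed fails. It is symmetric, with resources $A,B,C$ and strategies $AB$, $AC$, $BC$.

\begin{example}\label{ex1}
\emph{Exceptional players are unavoidable.}

Let $c_A(k)=c_B(k)=4k$ and $c_C(k)=k+4$. The first player takes $AB$. By induction, every later player takes $C$ and a less congested one of $A$ and $B$. Indeed, after $n$ players a newcomer would pay $n+4$ for $C$ and at least $2n+4$ for either other resource. The first player pays $4(n+1)$, and she can save at least $n-2$ by replacing her more congested resource with $C$. Thus $Z(G_n)\cap NE(G_n)=\emptyset$ for all $n\ge3$, and her regret is unbounded although $\Delta=5$.
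\end{example}

\begin{example}\label{ex2}
\emph{A fixed fraction of the players can have regret of order $\Delta$.}

Let $c_A(k)=c_B(k)=\psi(3k)$ and $c_C(k)=\psi(2k)$, where $\psi$ is strictly increasing. A newcomer takes two resources with the smallest entries in the current column of the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
players present & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\hline
$3(x_A+1)$ & 3 & 6 & 6 & 9 & 12 & 12 & 15 & 15\\
$3(x_B+1)$ & 3 & 3 & 6 & 9 & 9 & 12 & 12 & 15\\
$2(x_C+1)$ & 2 & 4 & 6 & 6 & 8 & 10 & 12 & 14\\
\hline
next choice & $AC$ & $BC$ & $AB$ & $AC$ & $BC$ & $AC$ & $BC$ & \\
\hline
\end{tabular}
\end{center}
The last column is the first one plus $12$, so repeating these seven choices gives a greedy sequence. For $n=7j+4$, each of the $j+1$ players on $AB$ saves $\psi(12j+9)-\psi(12j+8)$ by moving to $BC$. If $\psi(t)=t^d$ with $d\ge1$, this saving and $\Delta$ are both of order $n^{d-1}$. A minimizer of the potential must then have a different congestion vector. So the cost of some resource differs from its cost in that equilibrium by at least a constant multiple of $\Delta$.
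\end{example}

\begin{example}
\emph{Exponential costs can destroy stability.}

Take $\psi(t)=2^t$ in Example~\ref{ex2}. For $n=7j+4$, the players on $AB$ pay $2^{12j+9}+2^{12j+6}$ and can save $4/9$ of this amount.
\end{example}

\begin{example}
\emph{Oscillating costs can destroy stability.}

The function $c(t)=t(2+\sin\ln t)$, with $c(0)=0$, has derivative between $2-\sqrt2$ and $2+\sqrt2$. So $\Delta$ is bounded in any game whose costs are multiples of $c$. Also, $tc'(t)/c(t)$ lies between $1-1/\sqrt3$ and $1+1/\sqrt3$, and $c(e^\pi t)/c(t)$ has no limit. Proposition~\ref{nec} therefore gives a symmetric game with such costs in which every player's relative regret exceeds a positive constant infinitely often.
\end{example}

\begin{example}
\emph{Some condition on the arrival order is needed.}

There are two resources with $c_A(k)=c_B(k)=k$. Type 1 may use either one, and type 2 must use $A$. The types arrive in alternating blocks, each ten times as long as all earlier blocks together. In every long block of type 1 some player takes $A$. At the end of the next block her relative regret is at least $9/10$.
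\end{example}

\section{Tame Congestion Games}

A set or function is \emph{tame} if it is definable, with parameters, in the ordered field of real numbers expanded by the power functions $t\mapsto t^a$ ($t>0$, $a\in\RR$). A game is tame if its cost functions are tame. A reader interested only in polynomial costs may read ``semialgebraic'' for ``tame'' throughout.

Miller \cite{Mil} proved that this structure is o-minimal and has property (T3) below. Properties (T1) and (T2) hold in all o-minimal expansions of the real field \cite{vdD}.
\begin{itemize}
\item[(T1)] A tame family of nonempty sets $X_t\subset\RR^k$, $t>0$, has a tame selection $f(t)\in X_t$.
\item[(T2)] A tame function $f:(0,\infty)\to\RR$ is continuously differentiable for large $t$, and its derivative is tame.
\item[(T3)] A tame function $f:(0,\infty)\to\RR$ either vanishes for all large $t$, or satisfies $f(t)\sim\xi t^a$ for some $\xi\ne0$ and $a\in\RR$.
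\end{itemize}
Suppose that $f$ is tame and $f(t)\sim\xi t^a$ with $\xi,a>0$. Applying (T3) to $f'$ and integrating shows that $f'(t)\sim\xi at^{a-1}$. In particular $f$ is eventually increasing.

Let $R^+$ be the set of resources whose cost function is unbounded. For $r\in R^+$ we thus have constants $\ell_r,d_r>0$ with
\begin{equation}\label{asym}
c_r(t)\sim\ell_rt^{d_r},\qquad c_r'(t)\sim\ell_rd_rt^{d_r-1}.
\end{equation}

\subsection{How does the equilibrium grow?}

Fix a tame game and a $\kappa$-balanced order. A \emph{Wardrop equilibrium} at demand $t>0$ is a family of flows $f_{i,\sigma}\ge0$, $\sigma\in\Sigma_i$, with $\sum_\sigma f_{i,\sigma}=\rho_it$ and the following property. If $w=\sum_{i,\sigma}f_{i,\sigma}\sigma$ and $q_r=c_r(w_r)$, then every $\sigma$ with $f_{i,\sigma}>0$ minimizes $\ip q\sigma$ over $\Sigma_i$. Such flows exist \cite{BMW}. By (T1) we may fix a tame choice $f(t)$, with congestions $w(t)$ and costs $q(t)$.

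If $w_r$ is unbounded, write $w_r(t)\sim\xi_rt^{\alpha_r}$, where $0<\alpha_r\le1$. If $w_r$ is bounded, put $\alpha_r=0$. The exponent of our error will be
\begin{equation}\label{delta}
\delta=\max\Bigl(\{0\}\cup\{\alpha_r(d_r-1):r\in R^+\}\cup\{\alpha_rd_r-1+\kappa:r\in R^+\}\Bigr).
\end{equation}

Equilibrium flows can decrease as the demand grows, and players who never move cannot follow such a decrease. In a tame game this affects only a bounded amount of flow.

\begin{lemma}\label{path}
There are nonempty sets $S_i\subset\Sigma_i$ and vectors $y(n)\in\RR^R$ such that, for all large $n$:
\begin{enumerate}
\item every $\sigma\in S_i$ minimizes $\ip{q(n)}{\sigma}$ over $\Sigma_i$;
\item $y(n)=\sum_i\sum_{\sigma\in S_i}\lambda_{i,\sigma}(n)\sigma$, where the coefficients are nonnegative, nondecreasing in $n$, and satisfy $\sum_{\sigma}\lambda_{i,\sigma}(n)=n_i(n)$;
\item $y_r(n)=w_r(n)+O(1+n^{\alpha_r-1+\kappa})$ for every $r$.
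\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_i$ consist of the strategies $\sigma$ for which $f_{i,\sigma}$ is unbounded. It is nonempty because $\rho_i>0$. By (T3) these flows are eventually positive, which gives the first claim.

For each type $i$, transfer all the bounded flows to one member of $S_i$. We obtain tame functions $\tilde f_{i,\sigma}=f_{i,\sigma}+O(1)$, $\sigma\in S_i$, with sum $\rho_it$. They are unbounded, hence eventually increasing. The coefficients $\lambda_{i,\sigma}(n)=\tilde f_{i,\sigma}(n_i(n)/\rho_i)$ satisfy the second claim.

If $r\in\sigma\in S_i$, then $\tilde f_{i,\sigma}(t)=O(t^{\alpha_r})$, and so $\tilde f'_{i,\sigma}(t)=O(t^{\alpha_r-1})$. Since $n_i(n)/\rho_i=n+O(n^\kappa)$, the mean value theorem gives the third claim.
\end{proof}

By the second claim, for large $n$ the increment $y(n+1)-y(n)$ is a convex combination of members of $S_i$, where $i$ is the type of player $n+1$.

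\section{Main Results}

For a profile $s$ of $G_n$, put
\[
\varepsilon(s)=\Delta(s)+n^{\kappa-1}\max_{r\in R}c_r(x_r(s)).
\]
In a tame game, \eqref{asym} gives $c_r(k)=O\bigl((k+1)(1+c_r(k+1)-c_r(k))\bigr)$. As $x_r(s)\le n$, it follows that $\varepsilon(s)=O(\Delta(s))$ when $\kappa=0$.

\begin{theorem}\label{main}
Fix any game form, tame cost functions and a $\kappa$-balanced arrival order. There is a constant $K$ such that the following hold for all $n$ and all $s\in Z(G_n)$.
\begin{itemize}
\item[(a)] Every player $k>K$ has regret at most $K\varepsilon(s)$.
\item[(b)] $|c_r(x_r(s))-c_r(x_r(s^*))|\le K\varepsilon(s)$ for every $s^*\in NE(G_n)$ and every $r\in R$.
\end{itemize}
If $\kappa=0$, and in particular if the form is symmetric, $\varepsilon(s)$ may be replaced by $\Delta(s)$.
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}:
\begin{enumerate}
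\item If the form is symmetric and every strategy contains a resource with unbounded cost, greedy play is asymptotically stable.
\item If all costs are polynomials of the same degree $d\ge1$, the players after the first $K$ have relative regret $O(n^{\kappa-1})$.
\item If all costs are affine and strictly increasing, every greedy profile can be turned into a Nash equilibrium by changing the strategies of $O(n^\kappa)$ players. For $\kappa=0$ this number is bounded.
\end{enumerate}
\end{corollary}

A function $c$ is \emph{regularly varying} if there is a real $d$ such that $c(\lambda t)/c(t)\to\lambda^d$ as $t\to\infty$, for every $\lambda>0$.

\begin{theorem}\label{char}
Let $c$ be a strictly increasing cost function with
\begin{equation}\label{growth}
1<\liminf_{t\to\infty}\frac{c(2t)}{c(t)}\le\limsup_{t\to\infty}\frac{c(2t)}{c(t)}<\infty .
\end{equation}
Greedy play is asymptotically stable for every symmetric form and all costs $c_r=a_rc$ with $a_r>0$ if and only if $c$ is regularly varying.
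\end{theorem}

We first prove the cycling lemma. Theorem~\ref{main} then follows from two propositions, which compare greedy profiles and Nash equilibria with the Wardrop costs $q(n)$. Two further propositions give the two directions of Theorem~\ref{char}.

\subsection{A Cycling Lemma with Many Scales}

In the application, $z_j$ is the error in the congestion of a resource, and $\mu_j$ is the number of players needed to change its cost noticeably.

\begin{lemma}\label{cycling}
Let $V\subset\RR^m$ be finite, let $M>0$, and let $\eta_n\to0$. Let $g_1,\dots,g_m:\RR\to\RR$ be continuous and strictly increasing, with $g_j(0)=0$. For $n\ge n_0$ let
\[
0<\mu_1(n)\le\dots\le\mu_m(n),
\]
where each $\mu_j(n)$ is nondecreasing in $n$ and tends to infinity. Call a sequence $(z(n))_{n\ge n_0}$ in $\RR^m$ \emph{admissible} if the numbers $u_j(n)=z_j(n)/\mu_j(n)$ satisfy $|u_j(n)|\le M$ and
\[
z(n+1)-z(n)\in\conv\Bigl\{v\in V:\ \sum_jg_j(u_j(n))\,v_j\le\eta_n\Bigr\}
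\]
for all $n\ge n_0$. Then $u(n)\to0$, uniformly over all admissible sequences.
\end{lemma}

The natural energy of $z$ can rise slightly at every step, and these rises may add up. We will replace it by a function that never rises. That function ignores the directions of a subspace $W$, and receives a small bonus for doing so.

\begin{proof}
It suffices to prove that $u_m(n)\to0$ uniformly. The term $g_m(u_m(n))v_m$ can then be absorbed into $\eta_n$, the last coordinate can be deleted, and induction on $m$ applies.

\medskip\noindent\textbf{Step 1: energies.}
Only the values of $g_j$ on $[-M,M]$ matter, so we may assume that $g_j$ has slope $1$ outside this interval. Then $g_j$ is uniformly continuous, and for every $\tau>0$
\[
\gamma(\tau)=\tfrac12\min_j\inf_u\bigl(g_j(u+\tau/2)-g_j(u)\bigr)>0 .
\]
Put $h_j(u)=\int_0^ug_j$ and
\[
\beta_j(u',u)=h_j(u')-h_j(u)-g_j(u)(u'-u)=\int_u^{u'}\bigl(g_j(t)-g_j(u)\bigr)\,dt\ \ge0 .
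\]
Integrating only over the half of the interval that is farther from $u$ gives
\begin{equation}\label{breg}
\beta_j(u',u)\ge\gamma(\tau)\,|u'-u|\qquad\text{whenever } |u'-u|\ge\tau .
\end{equation}

For $0<\mu_1\le\dots\le\mu_m$, define
\[
H(z)=\sum_j\mu_jh_j(z_j/\mu_j).
\]
This function is strictly convex and coercive, and $\nabla H(z)_j=g_j(z_j/\mu_j)$. For a subspace $W$, let $z^W$ minimize $H$ on $z+W$. Put
\[
E_W(z)=H(z^W),\qquad u^W_j=z^W_j/\mu_j,\qquad \pi^W=\nabla H(z^W).
\]
The vector $\pi^W$ is orthogonal to $W$. The function $E_W$ is convex and finite, hence continuous. Since $h_j$ is convex and $h_j(0)=0$, both $H(z)$ and $E_W(z)$ are nonincreasing in each $\mu_j$.

\medskip\noindent\textbf{Step 2: a finite family of subspaces.}
Put $V_1=V$ and
\[
V_{j+1}=\{v\in V_j:v_j=0\}\cup\{v-(v_j/w_j)w:\ v,w\in V_j,\ w_j\ne0\}.
\]
Each $V_j$ is finite, and its members vanish in the coordinates before $j$. Let $\mathcal W$ be the family of all subspaces
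\[
W=\operatorname{span}\{w^j:j\in B\},\qquad B\subset\{1,\dots,m\},\quad w^j\in V_j,\quad w^j_j\ne0 .
\]
It is finite and contains $\{0\}$. The set $B=B(W)$ is determined by $W$: it consists of the positions at which vectors of $W$ have their first nonzero entry. The family has two closure properties.

First, $W_j=\{w\in W:w_1=\dots=w_j=0\}$ is spanned by the $w^i$ with $i>j$. So $W_j\in\mathcal W$ and $B(W_j)=\{i\in B(W):i>j\}$.

Second, if $v\in V\setminus W$, then $W'=W+\RR v$ belongs to $\mathcal W$. To see this, start from $v$ and pass through $j=1,2,\dots$, holding a vector of $V_j\cap(v+W)$. If its $j$th entry is zero, keep it. If that entry is nonzero and $j\in B(W)$, cancel it with a multiple of $w^j$. Since $v\notin W$, we cannot end with the zero vector. So we stop at some $j\notin B(W)$, with a vector $v'\in V_j\cap(v+W)$ such that $v'_j\ne0$. Hence $W'\in\mathcal W$ and $B(W')=B(W)\cup\{j\}$.

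No $w\in W$ agrees with $v$ in the first $j$ coordinates, because $v'-v+w\in W$ would then have its first nonzero entry at $j$. There are finitely many pairs $(W,v)$, so there is a single $\tau>0$ such that, for each pair and its index $j$,
\begin{equation}\label{sep}
\max_{l\le j}|(av+w)_l|\ge\tau|a|\qquad\text{for all } a\in\RR,\ w\in W .
\end{equation}

\medskip\noindent\textbf{Step 3: the Lyapunov function.}
Fix $\theta>0$. Let $C\ge1$ bound $\|v\|_1$ on $V$, and let $N=2^{m+1}$. Choose numbers
\[
0<\theta_0<\theta_1<\dots<\theta_N\le\min\{\theta,\ \tau\gamma(\tau)\},
\]
from the largest to the smallest, so that for all $e<N$, all $j$ and all $u,u'$,
\begin{equation}\label{thr}
\beta_j(u',u)\le m\theta_e\quad\Longrightarrow\quad|g_j(u')-g_j(u)|\le\frac{\theta_{e+1}}{3C}.
\end{equation}
This is possible by \eqref{breg} and uniform continuity. These numbers do not depend on $\mu$. For $W\in\mathcal W$ define
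\[
e_j(W)=\sum_{i\in B(W),\ i\ge j}2^i,\qquad b(W)=\sum_{j\in B(W)}\mu_j\,\theta_{e_j(W)},
\]
and put
\[
L_\mu(z)=\max_{W\in\mathcal W}\bigl(E_W(z)+b(W)\bigr)-\theta\sum_j\mu_j .
\]
As $\theta_e\le\theta$ for all $e$, the function $L_\mu(z)$ is nonincreasing in each $\mu_j$. Since $E_W\le H=E_{\{0\}}$, we also have
\begin{equation}\label{sand}
H(z)-m\theta\mu_m\le L_\mu(z)\le H(z).
\end{equation}

\medskip\noindent\textbf{Step 4: the key property.}
\emph{If $W$ attains the maximum in $L_\mu(z)$, and $v\in V$ satisfies $\ip{\nabla H(z)}v\le\theta_0/3$, then $\ip{\pi^W}v\le0$.}

Let $e=e_1(W)<N$. We first show that $\pi^W$ is close to $\nabla H(z)$. Fix any $j$. The point $z^{W_j}$ lies in $z^W+W$, and its $j$th coordinate is $z_j$. As $\pi^W$ is orthogonal to $W$,
\[
E_{W_j}(z)-E_W(z)=\sum_l\mu_l\beta_l(u^{W_j}_l,u^W_l)\ge\mu_j\beta_j(z_j/\mu_j,u^W_j).
\]
On the other hand, the maximality of $W$ and the ordering of the $\mu_i$ give
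\[
E_{W_j}(z)-E_W(z)\le b(W)-b(W_j)=\sum_{i\in B(W),\ i\le j}\mu_i\theta_{e_i(W)}\le m\mu_j\theta_e .
\]
By \eqref{thr}, every coordinate of $\nabla H(z)-\pi^W$ is at most $\theta_{e+1}/(3C)$ in absolute value. Hence
\[
\chi:=\ip{\pi^W}v\le\theta_0/3+\theta_{e+1}/3<\theta_{e+1}.
\]

Suppose that $\chi>0$. Then $v\notin W$. Let $W'=W+\RR v$, and now let $j$ be the new element of $B(W')$. Writing $z^{W'}-z^W=av+w$ with $w\in W$, we have
\[
E_W(z)-E_{W'}(z)=-a\chi-\sum_l\mu_l\beta_l(u^{W'}_l,u^W_l).
\]
If $|a|\le\mu_j$, the right side is at most $\chi\mu_j$. If $|a|>\mu_j$, then \eqref{sep} gives an $l\le j$ with $|z^{W'}_l-z^W_l|\ge\tau|a|\ge\tau\mu_l$. By \eqref{breg} the $l$th term of the sum is at least $\tau\gamma(\tau)|a|\ge\chi|a|$, and the right side is at most $0$. In both cases
\[
E_W(z)-E_{W'}(z)<\theta_{e+1}\mu_j .
\]
Passing from $W$ to $W'$ decreases no term of $b(W)$ and adds the term $\mu_j\theta_{e_j(W')}$. Since $2^j>\sum_{1\le i<j}2^i$, we have $e_j(W')\ge e+1$. So $b(W')-b(W)\ge\theta_{e+1}\mu_j$. This contradicts the maximality of $W$, and proves the key property.

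\medskip\noindent\textbf{Step 5: conclusion.}
Take an admissible sequence, and let $\mu=\mu(n)$. The step $D=z(n+1)-z(n)$ is a convex combination of vectors $v\in V$ with $\ip{\nabla H(z(n))}v\le\eta_n$. Along the segment from $z(n)$ to $z(n+1)$, each ratio $z_j/\mu_j$ changes by at most $C/\mu_1(n)$, which tends to $0$. So there is an $n_1$, independent of the sequence, such that for $n\ge n_1$ these vectors satisfy $\ip{\nabla H(z)}v\le\theta_0/3$ on the whole segment.

Let $z$ be a point of the segment, and let $W$ attain the maximum in $L_\mu(z)$. By Step 4, $\ip{\pi^W}D\le0$. Hence, as $t\downarrow0$,
\[
E_W(z+tD)\le H(z^W+tD)\le E_W(z)+o(t).
\]
A subspace that does not attain the maximum at $z$ does not attain it nearby. So the convex function $L_\mu$ has nonpositive right derivative along the segment, and
\[
L_{\mu(n+1)}(z(n+1))\le L_{\mu(n)}(z(n+1))\le L_{\mu(n)}(z(n)).
\]
Since $|u_j(n_1)|\le M$, the value $L_{\mu(n_1)}(z(n_1))$ is at most a constant $C'$ that is independent of the sequence. Now \eqref{sand} gives, for $n\ge n_1$,
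\[
h_m(u_m(n))\le m\theta+C'/\mu_m(n).
\]
As $\theta$ was arbitrary and $\mu_m(n)\to\infty$, it follows that $u_m(n)\to0$ uniformly.
\end{proof}

\subsection{Tameness is Sufficient}

In this subsection the game is tame, the order is $\kappa$-balanced, and we use the notation of Section 3. For a greedy sequence, let $p_r(n)=c_r(x_r(n)+1)$ be the price of $r$ seen by player $n+1$. Define
\[
\Pi(n)=\max\|p(n)-q(n)\|_\infty ,
\]
where the maximum is over all greedy sequences.

\begin{proposition}\label{track}
$\Pi(n)=O(n^\delta)$.
\end{proposition}

\begin{proof}
Suppose not. Then $R^+\ne\emptyset$, since otherwise $\Pi$ is bounded. We will find a scale $\Lambda$ that matches the size of $\Pi$, and then use Lemma~\ref{cycling} to show that $\Pi=o(\Lambda)$.

\medskip\noindent\textbf{Step 1: the scale.}
Each $r\in R^+$ will receive one of the two expressions
\begin{equation}\label{cand}
\Lambda^{1/d_r},\qquad\Lambda\,n^{-\alpha_r(d_r-1)}
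\end{equation}
as its $\mu_r$. The ratio of any two such expressions has the form $\Lambda^\lambda n^{-\nu}$. Let $A$ be a finite set that contains all the resulting numbers $\nu/\lambda$ with $\lambda\ne0$, together with $\delta$ and all $d_r$ and $\alpha_rd_r$ for $r\in R^+$.

Clearly $\Pi(n)=O(n^{\max_rd_r})$. Let $b$ be the least element of $A$ with $\Pi(n)=O(n^b)$. Then $b>\delta$. Let $a\ge\delta$ be its predecessor in $A$, so that $\Pi(n)/n^a$ is unbounded. We claim that there is a positive sequence $\Lambda$ such that
\begin{itemize}
\item[(i)] $\Lambda(n)/n^a$ is nondecreasing and tends to infinity;
\item[(ii)] $\Lambda(n)/n^b$ is nonincreasing;
\item[(iii)] $0<\limsup_n\Pi(n)/\Lambda(n)<\infty$.
\end{itemize}
If $\Pi(n)$ is not $o(n^b)$, take $\Lambda(n)=n^b$. Otherwise put $\phi(t)=\min(t^a,t^b)$ and
\[
\Lambda(n)=\max_{k\ge1}\Pi(k)\phi(n/k).
\]
The terms tend to $0$ as $k\to\infty$ and are not all zero, so the maximum exists and is positive. Each term has the two required monotonicity properties, and $\Lambda\ge\Pi$. This gives (i), (ii) and the upper bound in (iii).

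Let the maximum for $n$ be attained at $k$. By (i) and (ii) we have $\Lambda(n)\ge\Lambda(k)\phi(n/k)$, and so $\Lambda(k)=\Pi(k)$. Also $\Pi(k)/k^a\ge\Lambda(n)/n^a$, so $k\to\infty$ as $n\to\infty$. Thus $\Lambda=\Pi$ infinitely often, which completes (iii).

No element of $A$ lies strictly between $a$ and $b$. So $\Lambda(n)/n^e$ is monotone for every $e\in A$. In particular, the ratio of any two expressions in \eqref{cand} is monotone in $n$. Also $\Lambda(n)\to\infty$, and for each $r\in R^+$ the limit
\[
\omega_r=\lim_{n\to\infty}w_r(n)/\Lambda(n)^{1/d_r}\in[0,\infty]
\]
exists.

\medskip\noindent\textbf{Step 2: the costs at this scale.}
For a greedy sequence put $z(n)=x(n)-y(n)$, with $y$ from Lemma~\ref{path}. For each $r\in R^+$ we define a nondecreasing sequence $\mu_r(n)\to\infty$ and a continuous, strictly increasing function $g_r$ with $g_r(0)=0$. We show that $u_r=z_r/\mu_r$ is bounded and that
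\begin{equation}\label{local}
\frac{p_r(n)-q_r(n)}{\Lambda(n)}=g_r(u_r(n))+o(1).
\end{equation}
The only fact about the greedy sequence used in this step is $|p_r-q_r|\le\Pi=O(\Lambda)$. So all estimates are uniform over greedy sequences.

\smallskip
\textbf{Case 1: $\omega_r<\infty$.} Put $\mu_r=\Lambda^{1/d_r}$. Then $n^{\alpha_r}=O(\mu_r)$, and Lemma~\ref{path} gives $y_r-w_r=o(\mu_r)$ because $\kappa<1$. We have $q_r=O(\Lambda)$, hence $p_r=O(\Lambda)$, hence $x_r=O(\mu_r)$. So $u_r$ is bounded, and
\[
(x_r+1)/\mu_r=\omega_r+u_r+o(1).
\]
By \eqref{asym}, $c_r(\mu_rt)/\Lambda\to\ell_rt^{d_r}$ uniformly on bounded subsets of $[0,\infty)$. Therefore \eqref{local} holds with
\[
g_r(u)=\ell_r\bigl(\sgn(\omega_r+u)\,|\omega_r+u|^{d_r}-\omega_r^{d_r}\bigr).
\]

\smallskip
\textbf{Case 2: $\omega_r=\infty$.} Put $\mu_r=\Lambda n^{-\alpha_r(d_r-1)}$. By (i) and $a\ge\delta$, this sequence is nondecreasing and tends to infinity. Moreover,
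\[
n^{\alpha_r-1+\kappa}/\mu_r=n^{\alpha_rd_r-1+\kappa}/\Lambda\to0,
\]
so again $y_r-w_r=o(\mu_r)$. In this case $w_r\to\infty$ and $\Lambda=o(q_r)$. Hence $p_r\sim q_r$, and so $x_r+1\sim w_r$. The mean value theorem and \eqref{asym} give
\[
\frac{p_r-q_r}{\Lambda}=\bigl(\ell_rd_r\xi_r^{d_r-1}+o(1)\bigr)\,\frac{x_r+1-w_r}{\mu_r}.
\]
The left side is bounded, and the last fraction is $u_r+o(1)$. So $u_r$ is bounded, and \eqref{local} holds with $g_r(u)=\ell_rd_r\xi_r^{d_r-1}u$.

\medskip\noindent\textbf{Step 3: applying the cycling lemma.}
The ratios $\mu_r/\mu_{r'}$ are monotone. So we can number $R^+$ in such a way that $\mu_1(n)\le\dots\le\mu_m(n)$ for all large $n$.

Let $n$ be large, and let player $n+1$ have type $i$. By Lemma~\ref{path}, $z(n+1)-z(n)$ is a convex combination of the vectors $v=s^{n+1}-\sigma$ with $\sigma\in S_i$. Each of them satisfies $\ip{p(n)}v\le0$, because the player is greedy. Each also satisfies $\ip{q(n)}v\ge0$, because $\sigma$ is cheapest at the costs $q(n)$. Thus
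\[
\ip{p(n)-q(n)}v\le0 .
\]
Divide by $\Lambda(n)$. The resources outside $R^+$ contribute $o(1)$, so \eqref{local} gives
\[
\sum_{r\in R^+}g_r(u_r(n))\,v_r\le\eta_n
\]
for a sequence $\eta_n\to0$ that does not depend on the greedy sequence. Lemma~\ref{cycling} applies to the coordinates in $R^+$, with $V=\{-1,0,1\}^m$. It shows that $u(n)\to0$ uniformly. By \eqref{local} we get $\Pi=o(\Lambda)$, contrary to (iii).
\end{proof}

For equilibria we need only a static estimate. Its proof is a decomposition into vectors of the same sign pattern, as in the proximity arguments of \cite{CGST}.

\begin{lemma}\label{static}
For every finite $V\subset\RR^m$ there is a constant $C$ with the following property. Let $\eta\ge0$, and let $z,\pi\in\RR^m$ satisfy $z_j\pi_j>0$ whenever $\pi_j\ne0$. If $z\in\cone\{v\in V:\ip\pi v\le\eta\}$, then $\|\pi\|_\infty\le C\eta$.
\end{lemma}

\begin{proof}
For each $U\subset V$ and each closed orthant $O$, fix finitely many generators of the polyhedral cone $O\cap\cone U$. For each generator $a$ fix a representation $a=\sum_{v\in U}\lambda_vv$ with $\lambda_v\ge0$.

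Now take $U=\{v\in V:\ip\pi v\le\eta\}$ and an orthant $O$ that contains both $z$ and $\pi$. If $\pi_j\ne0$, then $z_j\ne0$, so some generator $a$ has $a_j\ne0$. As $a$ and $\pi$ lie in the same orthant,
\[
|\pi_j|\,|a_j|\le\ip\pi a\le\eta\sum_v\lambda_v .
\]
Only finitely many ratios $\sum_v\lambda_v/|a_j|$ occur.
\end{proof}

\begin{proposition}\label{nash}
We have $|c_r(x_r(s^*))-q_r(n)|=O(n^\delta)$, uniformly over $s^*\in NE(G_n)$ and $r\in R$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Write $x^*=x(s^*)$ and $y=y(n)$, and let $c(x)$ denote the vector $(c_r(x_r))_r$. First,
\begin{equation}\label{yq}
\|c(y)-q(n)\|_\infty=O(n^\delta).
\end{equation}
Indeed, if $c_r$ or $w_r$ is bounded, then both $c_r(y_r)$ and $q_r$ are bounded. Otherwise Lemma~\ref{path} and the mean value theorem bound their difference by $O(n^{\alpha_r(d_r-1)}(1+n^{\alpha_r-1+\kappa}))$.

By Lemma~\ref{path}, $x^*$ and $y$ contain the same total mass of each type. So $x^*-y$ is a nonnegative combination of vectors $v=\sigma^*-\sigma$, where $\sigma^*$ is used in $s^*$ by a player of some type $i$, and $\sigma\in S_i$. That player does not gain by moving to $\sigma$, so $\ip{c(x^*)}v\le|R|\Delta(s^*)$. Also $\ip{q(n)}v\ge0$. With \eqref{yq} we obtain
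\[
\ip{c(x^*)-c(y)}v\le O(\Delta(s^*)+n^\delta).
\]
The costs are nondecreasing, so Lemma~\ref{static} applies to $z=x^*-y$ and $\pi=c(x^*)-c(y)$. It gives
\begin{equation}\label{pre}
\|c(x^*)-c(y)\|_\infty=O(\Delta(s^*)+n^\delta).
\end{equation}

It remains to show that $\Delta(s^*)=O(n^\delta)$. Suppose that $\Delta(s^*)/n^\delta\to\infty$ along a sequence of equilibria. We may assume that the maximum in $\Delta(s^*)$ is always attained by the same $r$. Then $r\in R^+$ and $x^*_r\to\infty$, and
\[
\Delta(s^*)\sim\ell_rd_r(x^*_r)^{d_r-1}=o(c_r(x^*_r)).
\]
By \eqref{pre} we get $c_r(y_r)\sim c_r(x^*_r)$. Hence $w_r$ is unbounded and $x^*_r\sim y_r\sim\xi_rn^{\alpha_r}$. But then $\Delta(s^*)=O(n^{\alpha_r(d_r-1)})=O(n^\delta)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first check that $n^\delta=O(\varepsilon(s))$, uniformly over $s\in Z(G_n)$. This is clear if $\delta=0$. Otherwise the maximum in \eqref{delta} comes from some $r\in R^+$ with $\alpha_r>0$, and $\delta<\alpha_rd_r$. Proposition~\ref{track} then gives $p_r\sim q_r$, so $x_r\sim\xi_rn^{\alpha_r}$. By \eqref{asym}, this resource contributes terms of orders $n^{\alpha_r(d_r-1)}$ and $n^{\alpha_rd_r-1+\kappa}$ to $\varepsilon(s)$, as required.

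Part (b) now follows from Propositions~\ref{track} and~\ref{nash}, since $|p_r(n)-c_r(x_r(n))|\le\Delta(s)$.

For part (a), consider the nonnegative tame functions
\[
\Gamma_{i,\sigma}(t)=\max_{\sigma'\in\Sigma_i}\ip{q(t)}{\sigma-\sigma'},\qquad\sigma\in\Sigma_i .
\]
Call $\sigma$ \emph{good} for type $i$ if $\Gamma_{i,\sigma}(t)=O(t^\delta)$. If it is not good, then $\Gamma_{i,\sigma}(t)/t^\delta\to\infty$ by (T3). If player $n+1$ has type $i$ and chooses $\sigma$, then
\[
\Gamma_{i,\sigma}(n)\le|R|\,\Pi(n)=O(n^\delta).
\]
So there is a $K$, the same for all greedy sequences, such that every player after the first $K$ chooses a good strategy.

Suppose such a player has type $i$ and uses $\sigma$. When $n$ players are present, her saving from a move to $\sigma'$ is
\[
\sum_{r\in\sigma\setminus\sigma'}c_r(x_r)-\sum_{r\in\sigma'\setminus\sigma}c_r(x_r+1)\le\ip{p(n)}{\sigma-\sigma'}\le\Gamma_{i,\sigma}(n)+|R|\,\Pi(n)=O(n^\delta).
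\]
Enlarging $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
1. Let $\Sigma$ be the strategy set, and put $P_n=\min_{\sigma\in\Sigma}\ip{p(n)}\sigma$. This is nondecreasing in $n$. The last user of a resource $r$ paid at least $c_r(x_r(n))$ on arrival, so $c_r(x_r(n))\le P_n$ for every resource in use. Some strategy has at least $n/|\Sigma|$ users and contains a resource with unbounded cost. Hence $P_n\to\infty$ uniformly. By \eqref{asym}, it follows that $\Delta(s)=o(P_n)$. Every player pays at least $P_n-|R|\Delta(s)$, so Theorem~\ref{main}(a) gives the claim.

2. Here both $n^\delta$ and $\varepsilon(s)$ are $O(n^{d-1+\kappa})$. Each type has a strategy with Wardrop flow of order $n$, and that strategy is cheapest for the type. So $\ip{q(n)}\sigma$ is of order $n^d$ for every strategy $\sigma$. By Proposition~\ref{track}, the cost of every player is also of order $n^d$. Now apply Theorem~\ref{main}(a).

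3. Let $s^*$ minimize Rosenthal's potential. The slopes are positive, so Theorem~\ref{main}(b) gives $\|x(s)-x(s^*)\|_\infty=O(n^\kappa)$. Let $k_{i,\sigma}$ count the players of type $i$ who use $\sigma$ in $s$. These counts are an integer solution of
\[
k_{i,\sigma}\ge0,\qquad\sum_\sigma k_{i,\sigma}=n_i(n),\qquad\sum_{i,\sigma}k_{i,\sigma}\,\sigma=x
\]
for $x=x(s)$. The system also has an integer solution for $x=x(s^*)$.

We use the sensitivity theorem of Cook et al.\ \cite{CGST}. For an integer matrix $A$ there is a constant $C$ such that, if $Ak\le b'$ has an integer solution, then every integer solution of $Ak\le b$ is within distance $C(\|b-b'\|_\infty+2)$ of one. So our system for $x(s^*)$ has an integer solution within $O(n^\kappa)$ of the greedy counts. We can reach it by moving $O(n^\kappa)$ players. The new profile has congestion vector $x(s^*)$. It therefore minimizes the potential and is a Nash equilibrium.
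\end{proof}

\subsection{Regular Variation is Sufficient}

From now on the costs need not be tame.

\begin{proposition}\label{suf}
Let $c$ be a regularly varying cost function satisfying \eqref{growth}. Then greedy play is asymptotically stable for every symmetric form and all costs $c_r=a_rc$ with $a_r>0$.
\end{proposition}

\begin{proof}
By \eqref{growth}, the index $d$ of $c$ is positive. The monotone functions $\lambda\mapsto c(\lambda n)/c(n)$ converge on $[0,2]$ to the continuous function $\lambda^d$, so they converge uniformly. With $\bar x=x(n)/n$, it follows that
\begin{equation}\label{rv}
\frac{c_r(x_r(n))}{c(n)}=a_r\bar x_r^{\,d}+o(1),\qquad\frac{c_r(x_r(n)+1)}{c(n)}=a_r\bar x_r^{\,d}+o(1).
\end{equation}
Here and below, all estimates are uniform over greedy sequences.

Consider the norm $N(x)=(\sum_ra_r|x_r|^{d+1})^{1/(d+1)}$. Let $Q$ be the convex hull of the strategies. It is compact, contains $\bar x$, and does not contain $0$. Since $N^{d+1}$ is strictly convex, $N$ has a unique minimizer $x^*$ on $Q$. Away from $0$ the gradient of $N$ is continuous and invariant under positive scaling, and on $Q$ it equals $(a_rx_r^d/N(x)^d)_r$. Therefore
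\[
N(x(n+1))-N(x(n))=\ip{\nabla N(\bar x)}{s^{n+1}}+o(1)\le\ip{\nabla N(\bar x)}{x^*}+o(1)\le N(x^*)+o(1).
\]
The first inequality uses greediness and \eqref{rv}, and the second holds for any norm. Summing gives $N(x(n)/n)\le N(x^*)+o(1)$, and so $x(n)/n\to x^*$.

Both expressions in \eqref{rv} thus tend to $q^*_r=a_r(x^*_r)^d$. Hence, after a bounded number of players, only strategies that minimize $\ip{q^*}\sigma$ are chosen. Their users have regret $o(c(n))$. By the optimality of $x^*$, we have $\min_\sigma\ip{q^*}\sigma=\ip{q^*}{x^*}>0$. So their costs are of order $c(n)$.
\end{proof}

\subsection{Regular Variation is Necessary}

\begin{proposition}\label{nec}
Let $c$ be a strictly increasing cost function that satisfies \eqref{growth} and is not regularly varying. Then there are a symmetric form, costs that are positive multiples of $c$, and a constant $\zeta>0$ with the following property. In every greedy sequence, every player has relative regret at least $\zeta$ for infinitely many $n$.
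\end{proposition}

\begin{proof}
For $\lambda>1$, let $c_*(\lambda)$ and $c^*(\lambda)$ be the lower and upper limits of $c(\lambda t)/c(t)$. Both functions are nondecreasing, at least $1$, and finite by \eqref{growth}. If $c(\lambda t)/c(t)$ has a finite positive limit for all $\lambda$ in a set of positive measure, then $c$ is regularly varying \cite[Theorem 1.4.1]{BGT}. So $c_*<c^*$ at some point where both are continuous. We can therefore choose $1<\lambda_1<\lambda_2$ and $\gamma,\eta>0$ with
\[
c_*(\lambda_2)<\gamma-\eta,\qquad\gamma+\eta<c^*(\lambda_1).
\]
Choose positive integers $a,b$ with $\lambda_1<b/(a+1)$ and $(b+1)/a<\lambda_2$.

The resources form two disjoint sets $X$ and $Y$, each of size $N=a+b+1$. The cost is $\gamma c$ on $X$ and $c$ on $Y$. An \emph{$X$-strategy} consists of any $a+1$ resources of $X$ and any $b$ resources of $Y$. A \emph{$Y$-strategy} consists of any $a$ resources of $X$ and any $b+1$ resources of $Y$. Exchanging one resource turns a strategy of either kind into a strategy of the other kind.

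Within each of the two sets, a greedy player takes least congested resources. So the congestions within a set differ by at most one. After $n$ players,
\[
\frac{an}N-1\le x_r\le\frac{(a+1)n}N+1\quad(r\in X),\qquad
\frac{bn}N-1\le x_r\le\frac{(b+1)n}N+1\quad(r\in Y).
\]
Each of the following two cases occurs for arbitrarily large $t$.

\smallskip
\textbf{Case 1: $c(\lambda_2t)<(\gamma-\eta)c(t)$.} Since $(b+1)/a<\lambda_2$, for large $t$ there is an integer $n$ with
\[
t\le an/N-1,\qquad(b+1)n/N+2\le\lambda_2t .
\]
After $n$ players, every resource of $X$ costs at least $\gamma c(t)$. Every resource of $Y$ costs less than $(\gamma-\eta)c(t)$, even with one more user. So every player with an $X$-strategy has regret at least $\eta c(t)$.

\smallskip
\textbf{Case 2: $c(\lambda_1t)>(\gamma+\eta)c(t)$.} Since $\lambda_1<b/(a+1)$, for large $t$ there is an integer $n$ with
\[
(a+1)n/N+2\le t,\qquad\lambda_1t\le bn/N-1 .
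\]
After $n$ players, every resource of $Y$ costs more than $(\gamma+\eta)c(t)$. Every resource of $X$ costs at most $\gamma c(t)$, even with one more user. So every player with a $Y$-strategy has regret at least $\eta c(t)$.

\smallskip
In both cases $n$ is of order $t$. By \eqref{growth}, every player's cost is then $O(c(n))=O(c(t))$. Since every player has a strategy of one of the two kinds, the claim follows.
\end{proof}

Propositions~\ref{suf} and~\ref{nec} together prove Theorem~\ref{char}.

\section{Summary}

Exact agreement between greediness and equilibrium, for all costs, requires a very special game form. Approximate agreement in a large population holds on every form, provided that the costs are tame and the types arrive in steady proportions. In symmetric games and under periodic arrivals, the disagreement amounts to a bounded number of early players and an error of the order of one player's influence. Examples~\ref{ex1} and~\ref{ex2} show that both are necessary. In this regime, equilibrium predictions about costs do not require players who look ahead or revise their choices.

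Two questions remain open. One is to bound the constant $K$ explicitly, which would tell how large a population must be for the theorem to be informative. The other is to extend Theorem~\ref{char} to cost functions that grow too slowly or too quickly to satisfy \eqref{growth}.

\end{document}
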